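# Constant-Depth Integer-Weight GNNs and the Activation Functions that Let Them Match 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

No message-passing graph neural network (GNN) separates more graphs than the 1-dimensional Weisfeiler–Leman test (1-WL). Kojelis and Lutz deduced from Schanuel's conjecture that $L$ layers with integer weights attain $L$ rounds of the test on graphs of all sizes, for activations that are suitable rational functions of $e^x$. A proof of the conjecture has since been announced, and we ask how far the class of activations can be enlarged under the same hypothesis.

We first extend their theorem, with its conclusion unchanged, to a class containing SiLU, Mish, the tanh form of GELU and the Gaussian. We then treat transcendental activations built from algebraic operations and arbitrarily nested exponentials, or from algebraic operations and logarithms. This costs some constant coordinates in the embeddings and skip connections in the initialization. For activations written with arithmetic and real exponentials, without transcendental constants, the answer is exact: rational weights suffice if and only if the activation is not a rational function. We also obtain the extensions to global readout and $k$-WL that Kojelis and Lutz conjectured.

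## 1 Introduction

The 1-WL test limits what a message-passing GNN can tell apart: vertices or graphs with the same colors receive the same embeddings (Xu et al., 2019; Morris et al., 2019). Whether a single, finitely described network reaches this limit depends on its activation function.

The first matching constructions, and the smaller ones of Aamand et al. (2022), use ReLU networks that grow with the input graph. Khalife and Basu (2026) showed that such growth is unavoidable for every piecewise polynomial activation. For a non-polynomial analytic activation, in contrast, scalar embeddings suffice on all graphs at once (Amir et al., 2023; Bravo et al., 2024). The weights in these results are generic real numbers. They must avoid a null set, which might contain every rational choice.

Kojelis and Lutz (2026) obtained integer weights from Schanuel's conjecture. Their theorem covers *Schanuel-ready* activations, which have the form $R(e^x)$ for a rational function $R$ that is positive and increasing on $(1,\infty)$. Sigmoid and tanh are examples. In December 2026, OpenAI announced a proof of Schanuel's conjecture with a Lean formalization; see Remark 1 of Lawton (2026). We have not checked that proof and keep the conjecture as an explicit hypothesis. If the proof is correct, their theorem and all of ours are unconditional.

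The restriction on the activation remains. It excludes SiLU, Mish, the Gaussian, sine, arctangent and nested exponentials, all of which work with generic real weights. This leads to our question: *For which activation functions can a constant-depth GNN with rational weights uniformly match 1-WL?*

We give two positive answers in Theorem 5. The first keeps $L$ layers, integer weights and internal dimension 1, and extends the Schanuel-ready class to functions $R(e^{p(x)})$ and gated versions $xR(e^{p(x)})$, where $p$ is a polynomial. The second covers a much larger class of activations that we call *pure*. It also allows several edge relations, which yields the results on global readout and $k$-WL.

The idea behind the second answer is that a network can compute its own generic parameters. Iterating $\sigma$ on an integer produces numbers whose descriptions need ever more deeply nested exponentials or logarithms. We show that no network of bounded depth, however wide, can tell sufficiently spaced iterates from independent variables (Theorem 8). These iterates then serve as biases.

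There is also a converse. Activations in $\mathbb Q(x)$ never match 1-WL with rational weights, and in a natural class of activations they are the only exceptions (Corollary 13).

**Related Work.** The closest work is that of Kojelis and Lutz (2026). We reuse their self-weight 1, their aggregation-weight 2 and, in dimension 1, their binary encoding of features. Encoding multisets through linear independence over $\mathbb Q$ follows Bravo et al. (2024) and Khalife and Basu (2026). Rosenbluth and Grohe (2026) reach the 1-WL limit with rational weights and ReLU, using recurrence and access to the graph size. Kuusisto and Lutz (2026) survey the area.

On the algebraic side, it is well known that Schanuel's conjecture makes iterated exponentials and logarithms as independent as possible (Macintyre, 1991; Cheng et al., 2009). Lemma 2 is a form of this fact. Our use of derivations follows Ax (1971) and Kirby (2010). Separating neurons by their complex poles, as in Lemma 7, is an idea used by Fefferman (1994). Lemma 9 uses Abel's elimination method for functional equations, and the appendix uses the pole-order arguments of Liouville's theory (Rosenlicht, 1976).

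## 2 Preliminaries

**Abstract Algebra.** All algebraic closures of fields of numbers are taken in $\mathbb C$.

**Conjecture 1** (Schanuel). *If $z_1,\dots,z_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$ over $\mathbb Q$.*

We treat two cases in parallel. In the *exponential case*, put $\mathrm{in}(w)=w$ and $\mathrm{out}(w)=e^w$. In the *logarithmic case*, put $\mathrm{in}(w)=e^w$ and $\mathrm{out}(w)=w$. Let $K_0=\overline{\mathbb Q(\pi)}$ and $U_0=\mathbb Q\pi i$, and define
$$U_{d+1}=\{w\in\mathbb C\mid \mathrm{in}(w)\in K_d\},\qquad K_{d+1}=\overline{K_d(\mathrm{out}(U_{d+1}))}.$$
The $U_d$ form an increasing chain of $\mathbb Q$-vector spaces, and $w,e^w\in K_d$ for $w\in U_d$. Write $K=\bigcup_d K_d$ and $U=\bigcup_d U_d$. The *level* of $z\in K$ is the least $d$ with $z\in K_d$.

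A *derivation* is an additive map $D$ with $D(ab)=aDb+bDa$. In characteristic zero, a derivation extends uniquely to algebraic extensions, and it can be prescribed freely on algebraically independent elements. Its *defect* is the $\mathbb Q$-linear map
$$w\mapsto D(e^w)/e^w-Dw.$$

**Lemma 2.** *Assume Schanuel's conjecture.*

*(a) If $w_1,\dots,w_n\in U_{d+1}$ are linearly independent over $\mathbb Q$ modulo $U_d$, then the numbers $\mathrm{out}(w_j)$ are algebraically independent over $K_d$.*

*(b) Let $D:K_d\to K$ be a derivation, and let $\chi:U\to K$ be a $\mathbb Q$-linear map that agrees with the defect of $D$ on $U_d$. Then $D$ extends to a derivation of $K$ with defect $\chi$.*

*Proof.* Choose a basis $B$ of $U$ that contains $\pi i$, a basis of each $U_m$ and, for (a), the given $w_j$. Put $(\pi i)^*=\pi i$, and $w^*=\mathrm{out}(w)$ for the other $w\in B$. By induction, $K_m$ is algebraic over $\mathbb Q(w^*\mid w\in B\cap U_m)$.

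For $w\in B\cap U_{m+1}$, the number $\mathrm{in}(w)$ is therefore algebraic over finitely many $u^*$ with $u\in B\cap U_m$. So every finite subset of $B$ lies in a finite $S\subseteq B$ such that $\mathbb Q(S,e^S)$ is algebraic over $\mathbb Q(S^*)$. By Conjecture 1, the family $(w^*)_{w\in S}$ is algebraically independent. Hence so is $(w^*)_{w\in B}$, which gives (a).

For (b), extend $D$ one level at a time. For a new basis element $w$, the value $D(\mathrm{in}(w))$ is already fixed. Choose $D(w^*)$ so that the defect at $w$ is $\chi(w)$. ∎

We also need a classical theorem on entire functions.

**Theorem 3** (Borel, 1897). *If $g_1,\dots,g_n$ are entire and $g_j-g_l$ is non-constant for $j\ne l$, then $e^{g_1},\dots,e^{g_n}$ are linearly independent over $\mathbb C$.*

**Activation Functions.** A *formula* over a field $F\subseteq\mathbb C$ is a sequence $f_0,\dots,f_s$ of analytic functions $\mathbb R\to\mathbb C$, called its *entries*. Here $f_0(x)=x$, and each later $f_i$ arises by one of three steps.

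- **(alg)** $P(f_0,\dots,f_i)=0$ for some $P\in F[X_0,\dots,X_i]$ such that $(\partial P/\partial X_i)(f_0,\dots,f_i)$ has no zero on $\mathbb R$.
- **(exp)** $f_i=e^{f_j}$ for some $j<i$. The *exponent* of this step is $f_j$.
- **(log)** $e^{f_i}=f_j$ for some $j<i$. The *exponent* of this step is $f_i$.

Step (alg) includes constants, sums and products, as well as reciprocals and roots of nowhere vanishing entries. The other two steps are called *transcendental*. A formula is *reduced* if no non-trivial rational combination of its exponents is constant. This prevents it from producing further constants, such as $e^{x+1}/e^x$.

A function $\sigma:\mathbb R\to\mathbb R$ is *pure* if it is the last entry of a reduced formula over $K_0$ that does not use both (exp) and (log), and there is an integer $c$ such that:

- **(P1)** $\sigma(c)\notin K_0$;
- **(P2)** for distinct rationals $a,a'\ge c$, the number $\sigma(a)-\sigma(a')$ is neither zero nor a period of $\sigma'$.

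For a pure function we work in the exponential or the logarithmic case, according to its formula.

The two conditions are often automatic. Call $\sigma$ a *real exponential function* if it is the last entry of a reduced formula over $K_0\cap\mathbb R$ with real-valued entries and no (log) step. The appendix proves the following.

**Proposition 4.** *Assume Schanuel's conjecture. Every real exponential function that is not an algebraic function is pure.*

Examples are $x\tanh(e^x)$ and $x\exp(-e^{-x})$. Under the conjecture, $\arctan$ (with $c=2$), $\operatorname{arsinh}$ and $\sin$ (both with $c=1$) are pure as well. Each has a single exponent, whose value at $c$ lies in $U_1\setminus U_0$, so Lemma 2(a) gives (P1). For (P2), the first two are injective and have non-periodic derivatives. Sine is injective on $\mathbb Q$, and its values differ by less than $2\pi$.

Finally, $\sigma$ is a *single-exponent function* if
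$$\sigma(x)=x^{\varepsilon}R(e^{p(x)}),$$
where

- $p$ is a non-constant polynomial over $K_0\cap\mathbb R$ with positive leading coefficient;
- $R\in\mathbb Q(y)$ is non-constant and has no pole in $(0,\infty)$;
- $\varepsilon\in\{0,1\}$, with $\varepsilon=0$ if $R$ is a Laurent polynomial.

These functions satisfy the hypothesis of Proposition 4. They include the following.

| Activation | $\varepsilon$ | $R(y)$ | $p(x)$ |
|---|---|---|---|
| every Schanuel-ready function | 0 | its defining rational function | $x$ |
| SiLU | 1 | $y/(1+y)$ | $x$ |
| Mish | 1 | $(y^2+2y)/(y^2+2y+2)$ | $x$ |
| GELU, tanh form | 1 | $y/(1+y)$ | $2\sqrt{2/\pi}\,(x+0.044715x^3)$ |
| Gaussian | 0 | $1/y$ | $x^2$ |

**Graphs.** A graph $G=(V,E_1,\dots,E_\ell,\lambda)$ has a finite vertex set, $\ell$ directed edge relations and features $\lambda:V\to\mathbb Q_{\ge0}^N$. We write $N_\rho(v)$ for the set of $E_\rho$-successors of $v$. Ordinary graphs have $\ell=1$.

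**AC-GNNs and 1-WL.** An $L$-layer aggregate-combine GNN first computes $\lambda^{(0)}(v)$ from $\lambda(v)$ by a feedforward network with activation $\sigma$, its *initialization*. For $1\le i\le L$ it then sets
$$\lambda^{(i)}(v)=\sigma\Big(C_i\lambda^{(i-1)}(v)+\sum_{\rho=1}^{\ell}A_{i,\rho}\sum_{u\in N_\rho(v)}\lambda^{(i-1)}(u)+b_i\Big).$$
Its readout is $\lambda_G=\sum_{v}\lambda^{(L)}(v)$, and its *internal dimension* is the largest dimension of any $\lambda^{(i)}$. Biases count as weights. For $\ell=1$ and a layered initialization, this is the model of Kojelis and Lutz. An initialization *with skip connections* may also feed its input directly into a later layer.

The 1-WL test starts with $\mu^{(0)}(v)=\lambda(v)$. The color $\mu^{(i+1)}(v)$ consists of $\mu^{(i)}(v)$ and, for each $\rho$, the multiset of colors $\mu^{(i)}(u)$ with $u\in N_\rho(v)$. Let $\mu_G$ be the multiset of all $\mu^{(L)}(v)$.

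A GNN *matches $L$-round 1-WL* if, for all graphs $G_1,G_2$ and all vertices $v_1$ of $G_1$ and $v_2$ of $G_2$,
$$\lambda^{(L)}(v_1)=\lambda^{(L)}(v_2)\iff\mu^{(L)}(v_1)=\mu^{(L)}(v_2),\qquad \lambda_{G_1}=\lambda_{G_2}\iff\mu_{G_1}=\mu_{G_2}.$$
Both implications from right to left hold for every GNN, by induction on the layer.

## 3 Matching the Upper Bound

Our main result is the following.

**Theorem 5.** *Assume Schanuel's conjecture, and let $N,L\ge1$.*

*(a) For every single-exponent activation, there is an $L$-layer GNN with integer weights and internal dimension 1 that matches $L$-round 1-WL on ordinary graphs. Its initialization is layered and its message-passing layers are identical. Neither depends on $L$.*

*(b) For every pure activation and every $\ell\ge1$, there is an $L$-layer GNN with integer weights that matches $L$-round 1-WL on graphs with $\ell$ edge relations. Its initialization has skip connections. Its internal dimension is at most $\ell(L+1)$, and only $\ell$ coordinates depend on the input.*

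Part (a) contains the main theorem of Kojelis and Lutz, by the first row of the table. Part (b) gives the two extensions conjectured in their conclusion.

**Corollary 6.** *Assume Schanuel's conjecture, and let $\sigma$ be pure. With activation $\sigma$, integer weights and skip connections in the initialization, some $L$-layer GNN with global readout in each layer matches $L$ rounds of 1-WL with global aggregation. Likewise, some $L$-layer GNN on $k$-tuples matches $L$ rounds of non-folklore $k$-WL.*

*Proof.* For the first claim, apply Theorem 5(b) with $E_2=V\times V$. For the second, use the vertex set $V^k$, with features that code the atomic type of a tuple and the features of its entries. For $1\le\rho\le k$, let $E_\rho$ link a tuple to all tuples obtained by replacing its $\rho$-th entry. On this structure, 1-WL is by definition $k$-WL. ∎

We begin with part (a), where the independence of the embeddings can be shown directly. Work in the exponential case. Choose an integer $c\ge1$ such that the following hold on $[c,\infty)$:

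- $\sigma$ has a constant sign $\eta\in\{\pm1\}$;
- $p$ is positive and strictly increasing;
- $p$ exceeds $\big|\log|\zeta|\big|$ for every non-zero complex pole $\zeta$ of $R$.

**Lemma 7.** *Assume Schanuel's conjecture. Let $z_1,\dots,z_n\ge c$ be distinct real elements of $K_d$ with $p(z_j)\notin U_d$. Then $\sigma(z_1),\dots,\sigma(z_n)\in K_{d+1}$ are linearly independent over $\mathbb Q$ modulo $K_d$.*

*Proof.* Suppose that $\sum_j q_j\sigma(z_j)\in K_d$ for rationals $q_j$, not all zero. Discard the terms with $q_j=0$, and write $p_j=p(z_j)$.

Choose $u_1,\dots,u_m\in K_d$, linearly independent modulo $U_d$, such that every $p_j$ lies in $\mathbb Zu_1+\dots+\mathbb Zu_m+U_d$. By Lemma 2(a), the numbers $Y_l=e^{u_l}$ are algebraically independent over $K_d$. Each $e^{p_j}$ is a non-constant Laurent monomial in the $Y_l$ with a coefficient in $K_d$. Our relation is therefore an identity of rational functions in the $Y_l$.

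Substitute $Y_le^{\nu_l\tau}$ for $Y_l$, with integers $\nu_l$ chosen so that each of these monomials depends on $\tau$. We obtain non-zero integers $n_j$ such that
$$\sum_j q_jz_j^{\varepsilon}\,R(e^{p_j+n_j\tau})\quad\text{is constant in }\tau. \tag{1}$$

*Case 1: $R$ has a non-zero complex pole.* The poles of $x\mapsto R(e^x)$ are non-real and closed under conjugation. Among those with least positive imaginary part, let $x_0$ have least real part. Renumber so that $(|n_1|,p_1)$ is lexicographically largest, and put $\tau_0=(x_0-p_1)/n_1$.

The first term of (1) has a pole at $\tau_0$. No other term does, because for $j\neq1$ the point $p_j+n_j\tau_0$ falls under one of three cases.

- If $|n_j|<|n_1|$, its imaginary part has absolute value below $\operatorname{Im}x_0$.
- If $n_j=n_1$, it equals $x_0-(p_1-p_j)$ and lies to the left of $x_0$.
- If $n_j=-n_1$, its real part is $p_j+p_1-\operatorname{Re}x_0>p_j$, which exceeds that of every pole.

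This contradicts (1).

*Case 2: $R=\sum_l r_ly^l$ is a Laurent polynomial.* Then $\varepsilon=0$. The terms of (1) with $l\ne0$ are multiples of non-constant exponentials $e^{ln_j\tau}$, so they sum to zero. Setting $\tau=0$ gives
$$\sum_j\sum_{l\ne0}q_jr_le^{lp_j}=0.$$
Take the largest $p_j$ and an $l$ of largest absolute value with $r_l\ne0$. The exponent $lp_j$ occurs only once. So there is a non-trivial rational relation $\sum_i a_ie^{w_i}=0$ with distinct real $w_i\in K$.

Take a shortest such relation, and divide by $e^{w_1}$ so that $w_1=0$. Let $h$ be least with all $w_i\in U_h$. Then $h\ge1$, since $U_0\cap\mathbb R=\{0\}$, and the $w_i$ meet at least two classes modulo $U_{h-1}$. By Lemma 2(a), different classes give different monomials in numbers that are algebraically independent over $K_{h-1}$. So the terms of each class sum to zero, which contradicts minimality. ∎

*Proof of Theorem 5(a).* Define
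$$\lambda^{(0)}(v)=\sigma\Big(c+\eta\sum_{j=1}^N2^j\sigma(\lambda(v)[j]+c)\Big),$$
$$\lambda^{(i)}(v)=\sigma\Big(c+\eta\lambda^{(i-1)}(v)+2\eta\sum_{u\in N_1(v)}\lambda^{(i-1)}(u)\Big).$$
All arguments of $\sigma$ are at least $c$. Lemma 7 applies with $d=0$ to rational arguments, because $p$ is real and non-zero there. It also applies to arguments $z$ of level $d\ge1$, because then $p(z)\notin K_{d-1}=U_d$.

Thus the numbers $\sigma(a+c)$, for $a\in\mathbb Q_{\ge0}$, are linearly independent modulo $K_0$. In the outer argument of $\lambda^{(0)}(v)$, the coefficient of $\sigma(a+c)$ lists in binary the positions at which $a$ occurs in $\lambda(v)$. So this argument has level 1 and determines $\mu^{(0)}(v)$.

Suppose that the argument of $\lambda^{(i)}(v)$ always has level $i+1$ and determines $\mu^{(i)}(v)$. By Lemma 7, the embeddings of distinct round-$i$ colors lie in $K_{i+2}$ and are linearly independent modulo $K_{i+1}$. The argument of $\lambda^{(i+1)}(v)$ is $c$ plus a non-zero integer combination of them. It therefore has level $i+2$ and determines the coefficients. The unique odd coefficient identifies the color of $v$, and the coefficients then give the number of neighbors of each color. So the argument determines $\mu^{(i+1)}(v)$.

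By induction, the embeddings of distinct round-$L$ colors are linearly independent over $\mathbb Q$. In particular they are distinct, and $\lambda_G$ determines $\mu_G$. ∎

For part (b) we first treat the biases as variables. A *$\sigma$-term of depth 0* is an affine function of $\xi_1,\dots,\xi_p$ with rational coefficients. A *$\sigma$-term of depth at most $d+1$* is a rational linear combination of functions $F$ and $\sigma\circ F$, where the $F$ are $\sigma$-terms of depth at most $d$. The number of summands is not bounded.

The next theorem is proved in Section 4. We write $\sigma^{\circ j}$ for the $j$-th iterate of $\sigma$.

**Theorem 8.** *Assume Schanuel's conjecture. Let $\sigma$ be pure, with $r$ transcendental steps in its formula and with $c$ as in (P1). Then $\sigma$ is not a polynomial. Moreover, for $d,p\ge1$ put*
$$\theta_a=\sigma^{\circ a(dr+1)}(c)\qquad(1\le a\le p).$$
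*Every $\sigma$-term of depth at most $d$ that vanishes at $(\theta_1,\dots,\theta_p)$ vanishes on all of $\mathbb R^p$.*

With variable biases, independence becomes a statement about functions.

**Lemma 9.** *Let $\sigma$ be analytic and not a polynomial. Let $z_1,\dots,z_n$ be $\sigma$-terms in $\xi$ whose pairwise differences are non-constant, and let $q_1,\dots,q_n\in\mathbb R$. If $\sum_jq_j\sigma(t+z_j(\xi))$ does not depend on the new variable $t$, then all $q_j$ are zero.*

*Proof.* By analyticity, there is a point at which no difference $z_j-z_l$ with $j\ne l$ has zero gradient. Restrict to a line through this point, with parameter $\tau$, on which the derivatives $z_j'(0)$ are pairwise distinct. Differentiating the hypothesis in $t$ gives
$$\sum_jq_j\sigma'(t+z_j(\tau))=0. \tag{2}$$
Put $g_j(t)=q_j\sigma'(t+z_j(0))$. For $0\le l<n$, differentiate (2) $l$ times in $\tau$ at $\tau=0$. This gives $\sum_jP_{lj}(\partial_t)g_j=0$, where $P_{lj}\in\mathbb R[X]$ has degree at most $l$ and has coefficient $z_j'(0)^l$ at $X^l$.

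The polynomial $\Delta=\det(P_{lj})$ is non-zero, since its coefficient at $X^{n(n-1)/2}$ is a Vandermonde determinant. Multiplying by the adjugate matrix yields $\Delta(\partial_t)g_j=0$ for every $j$.

Suppose that some $q_j\ne0$. Then $\sigma'$ solves a linear differential equation with constant coefficients, so it is a finite combination of functions $t^me^{st}$. Some frequency $s$ is non-zero, as $\sigma$ is not a polynomial. For this $s$ take the largest $m$ that occurs, and compare coefficients of $t^me^{st}$ in (2). We get $\sum_jq_je^{sz_j(\tau)}=0$. Now $\sigma$ is entire, and hence so are the $z_j(\tau)$. This contradicts Theorem 3. ∎

*Proof of Theorem 5(b).* Introduce variables $s_1,\dots,s_N$ and $t_{i,\rho}$ for $0\le i\le L$ and $1\le\rho\le\ell$. To each vertex of each graph assign the $\sigma$-terms
$$z_0(v)=\sum_{j=1}^N\sigma\big(s_j+\sigma(\lambda(v)[j]+c)\big),\qquad h_{i,\rho}(v)=\sigma\big(t_{i,\rho}+z_i(v)\big),$$
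$$z_{i+1}(v)=h_{i,1}(v)+2\sum_{\rho=1}^{\ell}\sum_{u\in N_\rho(v)}h_{i,\rho}(u).$$
The terms $z_i(v)$ and $h_{i,\rho}(v)$ depend only on $\mu^{(i)}(v)$. We claim that, for vertices $v_1,\dots,v_n$ with distinct round-$i$ colors,

1. the differences $z_i(v_a)-z_i(v_b)$ with $a\ne b$ are non-constant;
2. the functions $1$ and $h_{i,\rho}(v_a)$, for all $\rho$ and $a$, are linearly independent.

Statement 1 holds for $i=0$. If the features differ in position $j$, then by (P2) the derivative of the difference in $s_j$ is not the zero function.

Statement 1 implies Statement 2. The variable $t_{i,\rho}$ occurs neither in $z_i$ nor in $h_{i,\rho'}$ for $\rho'\ne\rho$. In a linear relation, the part with index $\rho$ is thus independent of $t_{i,\rho}$, and Lemma 9 applies.

Statement 2 implies Statement 1 for $i+1$. As in part (a), the coefficients of $z_{i+1}(v)$ determine the color of $v$ by parity. They then determine the number of its $E_\rho$-successors of each color. This proves the claim.

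Consequently, if $\mu^{(L)}(v_1)\ne\mu^{(L)}(v_2)$, then $h_{L,1}(v_1)-h_{L,1}(v_2)$ is not the zero function. If $\mu_{G_1}\ne\mu_{G_2}$, the same holds for the difference of the sums of $h_{L,1}$ over the two graphs. All these differences are $\sigma$-terms of depth at most $d=L+3$ in $p=N+\ell(L+1)$ variables. By Theorem 8, none of them vanishes at $(\theta_1,\dots,\theta_p)$.

It remains to realize this substitution with integer weights. Each $\theta_a$ is computed by a chain of neurons. The first has bias $c$ and zero input weights, and each later one reads its predecessor with weight 1. Start each chain so that it ends one layer before its value is needed.

The chains for the $s_j$ and $t_{0,\rho}$ lie inside the initialization. Its last three layers compute the $h_{0,\rho}(v)$, reading the features through skip connections. The other $\ell L$ chains start in the initialization and continue as constant coordinates of the embeddings. The remaining $\ell$ coordinates of $\lambda^{(i)}(v)$ are the values of the $h_{i,\rho}(v)$. All weights lie in $\{0,1,2,c\}$. ∎

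## 4 The Genericity of Iterated Activations

This section proves Theorem 8. We assume Schanuel's conjecture throughout and fix the exponential or the logarithmic case. All formulas use only the corresponding kind of transcendental step. Such a step, with exponent $w$, derives the entry $\mathrm{out}(w)$ from the earlier entry $\mathrm{in}(w)$.

The first lemma says that a number of sufficiently high level behaves like a variable.

**Lemma 10.** *Consider a formula over $K_m$ with exponents $w_1,\dots,w_n$. Suppose that every constant function in their $\mathbb Q$-span has its value in $U_m$. Let $\theta$ be a real number of level $m+1$.*

*(a) Every $w$ in the span with $w(\theta)\in U_{m+1}$ is constant.*

*(b) Every entry $f$ with $f(\theta)\in K_m$ is constant.*

*Proof.* By induction along the formula, the entries at $\theta$ lie in $K$ and the exponents at $\theta$ lie in $U$. Since $\theta$ is transcendental over $K_m$, there is a derivation $D_0$ of $K_{m+1}$ that vanishes on $K_m$ and has $D_0\theta=1$. Its defect $\chi_0:U_{m+1}\to K$ vanishes on $U_m$.

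Let $W_j$ be the span of the first $j$ exponents. We prove (a) for $W_j$ by induction on $j$, the case $j=0$ being trivial.

Assume it for $W_j$. Then $W_j(\theta)\cap U_{m+1}\subseteq U_m$, so $\chi_0$ extends to a linear map on $U$ that vanishes on $W_j(\theta)$. By Lemma 2(b), $D_0$ extends to a derivation $D$ of $K$ with this defect. Consider the ring homomorphism
$$T:K\to K[[t]],\qquad T(a)=\sum_{l\ge0}D^l(a)\,t^l/l!.$$
It fixes $K_m$, sends $\theta$ to $\theta+t$, and satisfies $T(a)'=T(Da)$. If the defect vanishes at $v$, then $T(e^v)'=T(e^v)T(v)'$, and hence
$$T(e^v)=e^v\exp\big(T(v)-v\big). \tag{3}$$

Write $\hat f$ for the Taylor series of $f(\theta+t)$. We claim that
$$\hat f=T(f(\theta)) \tag{4}$$
for every entry $f$ before the $(j+1)$-st transcendental step, and for all entries if $j=n$. This is clear for $f_0$. In an (alg) step, both sides are roots of the same polynomial over $\mathbb C[[t]]$. They have the same constant term, which is a simple root modulo $t$, so they coincide. In a transcendental step the exponent lies in $W_j$, and (4) follows from (3) and the equality of the constant terms.

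Now let $j<n$, and let $w\in W_{j+1}$ satisfy $w(\theta)\in U_{m+1}$. After scaling, $w$ is an integer combination of $w_1,\dots,w_{j+1}$. Then $g=\mathrm{in}(w)$ is an integer combination, or a product of integer powers, of $\mathrm{in}(w_1),\dots,\mathrm{in}(w_{j+1})$. These entries precede the $(j+1)$-st transcendental step, so $g$ satisfies (4).

By the definition of $U_{m+1}$, we have $g(\theta)\in K_m$. Hence $\hat g$ is constant, and so are $g$ and $w$. This completes the induction and proves (a). Statement (b) follows from (4) with $j=n$. ∎

Next we show that iterating the activation reaches every level.

**Lemma 11.** *If $\sigma$ is pure and $\theta$ is a real number of level $m+1\ge1$, then $\sigma(\theta)$ has level greater than $m+1$.*

*Proof.* Let $f_0,\dots,f_s$ be the formula of $\sigma$, with exponents $w_1,\dots,w_r$. It is reduced, so Lemma 10 applies. Hence $w_1(\theta),\dots,w_r(\theta)$ are linearly independent modulo $U_{m+1}$.

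Fix $j$. By Lemma 2(b), there is a derivation that vanishes on $K_{m+1}$, has defect 0 at $w_1(\theta),\dots,w_{j-1}(\theta)$ and has defect 1 at $w_j(\theta)$. It annihilates the values at $\theta$ of all entries before the $j$-th transcendental step, but not $\mathrm{out}(w_j(\theta))$. Thus each transcendental step raises the transcendence degree over $K_{m+1}$ by one.

The numbers $f_i(\theta)$ therefore have transcendence degree $r$ over $K_{m+1}$. Over $K_0(\theta)$ they have transcendence degree at most $r$. Suppose that $\sigma(\theta)\in K_{m+1}$. Then their transcendence degree over $K_0(\theta,\sigma(\theta))$ is still $r$, so $\sigma(\theta)$ is algebraic over $K_0(\theta)$.

Take an irreducible $P\in K_0[X,Y]$ with $P(\theta,\sigma(\theta))=0$, and append the entry $P(x,\sigma(x))$ to the formula. By Lemma 10(b), this entry vanishes identically. Since $P$ is irreducible and $\theta\ne c$, the polynomial $P(c,Y)$ is non-zero. Hence $\sigma(c)\in K_0$, contrary to (P1). ∎

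*Proof of Theorem 8.* If $z\in K_n$ is real, then all entries of the formula of $\sigma$ at $z$ lie in $K_{n+r}$, and all its exponents at $z$ lie in $U_{n+r}$. By (P1) and Lemma 11, the levels of $c,\sigma(c),\sigma^{\circ2}(c),\dots$ increase strictly.

If $\sigma$ were a polynomial, interpolation at integers would put its coefficients in $K_r$. All iterates of $c$ would then lie in $K_r$, which is impossible.

We prove the second assertion by induction on $p$, the case $p=0$ being trivial. Put $\theta_0=c$, and let $n$ be the level of $\theta_{p-1}$. Then $\theta_1,\dots,\theta_{p-1}\in K_n$, and $\theta_p$ has level $m+1$ for some $m\ge n+dr$.

Let $F$ be a $\sigma$-term of depth at most $d$ with $F(\theta_1,\dots,\theta_p)=0$, and put $f(x)=F(\theta_1,\dots,\theta_{p-1},x)$. By concatenating one copy of the formula of $\sigma$ for each occurrence of $\sigma$ in $F$, we obtain a formula over $K_n$ with entry $f$.

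At $x=0$, all exponents of this formula lie in $U_{n+dr}\subseteq U_m$, since $\sigma$ is nested at most $d$ times. In particular, every constant combination of the exponents has its value in $U_m$. Lemma 10(b) now shows that $f$ vanishes identically.

Thus, for every rational $q$, the $\sigma$-term $F(\xi_1,\dots,\xi_{p-1},q)$ vanishes at $(\theta_1,\dots,\theta_{p-1})$. By induction it vanishes identically, and continuity gives $F=0$. ∎

## 5 The Limits of Rational Weights

With real weights, every non-polynomial analytic activation matches 1-WL. With rational weights this fails, for instance for $1/(1+x^2)$. The proof is a dimension count and needs no conjecture.

**Proposition 12.** *Consider a GNN of any depth and dimension with rational weights and an activation in $\mathbb Q(x)$. It gives equal embeddings to two vertices that 1-WL separates in two rounds. It also gives equal readouts to two graphs that 1-WL separates in one round.*

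*Proof.* Let all features be zero. For $j\ge1$, let $S_j$ be the star with $j$ edges directed away from its center. Let $x_j$ list the number 1, the embeddings of the center in all layers, and the readout of $S_j$.

These vectors lie in one finite-dimensional rational vector space, so they satisfy a non-trivial integer relation. Its positive and negative parts give two different non-empty multisets of stars with the same sum of vectors.

The two disjoint unions have equal readouts but different multisets of out-degrees. Now add to each union a root pointing to all centers. The roots receive equal sums in every layer, although their round-2 colors differ. ∎

**Corollary 13.** *Assume Schanuel's conjecture. Let $\sigma$ be given by a reduced formula that uses only rational constants, the four arithmetic operations and (exp), and let $L\ge1$. Allow skip connections in the initialization. Then some $L$-layer GNN with activation $\sigma$ and rational weights matches $L$-round 1-WL if and only if $\sigma\notin\mathbb Q(x)$.*

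*Proof.* Proposition 12 gives necessity. For sufficiency, note that $\sigma\in\mathbb Q(x,e^{w_1},\dots,e^{w_r})$. The $e^{w_j}$ are algebraically independent over $\mathbb C(x)$ by Ax's theorem, as explained in the appendix. So if $\sigma\notin\mathbb Q(x)$, then $\sigma$ is not algebraic. Proposition 4 and Theorem 5(b) apply. ∎

## 6 Conclusions

Under Schanuel's conjecture, integer weights reach the 1-WL limit for every pure activation, and in internal dimension 1 for every single-exponent activation. Theorem 8 does not mention graphs, so it can also replace generic biases in other architectures of bounded depth.

The classification is not complete. We have not shown that dimension 1 or a layered initialization suffices for every pure activation. Our method does not cover formulas that need both exponentials and logarithms, irrational algebraic activations, or the exact GELU. It also gives no bound on the numerical precision needed to observe the differences between embeddings.

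## Appendix: Proof of Proposition 4

We use two published results.

- **Ax (1971).** If $g_1,\dots,g_r\in x\mathbb C[[x]]$ are linearly independent over $\mathbb Q$, then the $g_j$ and $e^{g_j}$ together have transcendence degree at least $r$ over $\mathbb C(x)$.
- **Wilkie (1996).** The real exponential field is o-minimal. In particular, connected components of definable sets are definable, and a non-zero definable analytic function on $\mathbb R$ has finitely many zeros.

Let $\sigma$ be a real exponential function that is not algebraic. All entries of its formula are definable. For an (alg) step, this holds because the graph of the new entry is a connected component of the definable set of simple real roots.

Hence $\sigma'$ and $\sigma''$ have finitely many zeros. So $\sigma$ is eventually injective, and $\sigma'$ is eventually strictly monotone and thus not periodic. This gives (P2) for all large $c$.

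For (P1), let $w_1,\dots,w_r$ be the exponents and put $Y_j=e^{w_j}$. Inside an algebraic closure of the fraction field of the analytic functions, let
$$F_0=\overline{K_0(x)},\qquad F_j=\overline{F_{j-1}(Y_j)}.$$
Then $w_j\in F_{j-1}$ and $\sigma\in F_r\setminus F_0$. Ax's theorem, applied to the functions $w_j-w_j(0)$, shows that the $Y_j$ are algebraically independent over $\mathbb C(x)$. We can therefore define a derivation $\partial$ of $F_r$ recursively by
$$\partial|_{F_0}=0,\qquad\partial Y_j=Y_j(\partial w_j+w_j).$$
It maps each $F_j$ into itself.

**Claim 14.** *If $w\in F_j$ and $0\ne f\in F_j$ satisfy $\partial f/f=\partial w+w$, then $w=\sum_{l\le j}n_lw_l$ and $f=g\prod_{l\le j}Y_l^{n_l}$ for some $n_l\in\mathbb Q$ and $g\in F_0$.*

*Proof.* For $j=0$ the equation says that $w=0$. Let $j\ge1$, assume the claim for $j-1$, and put $Y=Y_j$ and $\alpha=\partial Y/Y\in F_{j-1}$. We first observe that
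$$m(\alpha+q)\ne\partial a/a\qquad\text{for all }m\in\mathbb Q\setminus\{0\},\ q\in\mathbb Q,\ 0\ne a\in F_{j-1}. \tag{5}$$
Otherwise the induction hypothesis, applied to $w_j+q$ and $a^{1/m}$, would put $w_j+q$ in the span of $w_1,\dots,w_{j-1}$. This is impossible in a reduced formula.

View $w$ and $f$ as algebraic functions of $Y$ over $F_{j-1}$. The derivation acts termwise on their Puiseux expansions, because derivations extend uniquely to algebraic extensions. We show that no expansion of $w$ has a pole.

At a point $y\ne0,\infty$, put $u=Y-y$. Then $\partial u=\alpha u+(\alpha y-\partial y)$, and the last summand is non-zero by (5). If $w$ had order $m<0$ in $u$, then $\partial w+w$ would have order $m-1<-1$. But $\partial f/f$ has order at least $-1$.

At $0$ and $\infty$ we have $\partial(aY^m)=(\partial a+m\alpha a)Y^m$, so $\partial f/f$ has no pole. A polar term $aY^m$ of $w$ would thus satisfy $\partial a+m\alpha a+a=0$. This says that $-m(\alpha+1/m)=\partial a/a$, contrary to (5).

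An algebraic function without poles is constant, so $w\in F_{j-1}$. Every term $aY^m$ in an expansion of $f$ at $0$ then satisfies
$$\partial a/a+m\alpha=\partial w+w.$$
By (5) with $q=0$, there is only one such term. So $f=aY^m$ and $\partial a/a=\partial(w-mw_j)+(w-mw_j)$. The induction hypothesis completes the proof. ∎

If $\partial\sigma=0$, apply the claim with $w=0$ and $f=\sigma$. All $n_l$ vanish because the formula is reduced, so $\sigma\in F_0$, a contradiction. Hence $\partial\sigma\ne0$.

Finally, we transfer $\partial$ from functions to numbers. Choose a $\mathbb Q$-linear map $\chi:U\to K$ that vanishes on $U_0$ and is the identity on $U\cap\mathbb R$. By Lemma 2(b), there is a derivation $D$ of $K$ that vanishes on $K_0$ and has defect $\chi$.

By induction along the formula, $\partial f$ is a definable analytic function for every entry $f$, and
$$D(f(q))=(\partial f)(q)\qquad(q\in\mathbb Q).$$
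Both sides vanish for $f_0$. In an (alg) step, both sides are obtained by differentiating $P=0$ and dividing by the nowhere vanishing partial derivative. In an (exp) step, the rule $D(e^v)=e^v(Dv+v)$ for real $v$ is the rule that defines $\partial$.

The non-zero function $\partial\sigma$ has finitely many zeros. For every large integer $c$ we thus have $D(\sigma(c))\ne0$, and so $\sigma(c)\notin K_0$. This is (P1). ∎
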